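\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\step}[2]{\medskip\noindent\emph{Step \##1 --- #2:}}

\title{\bf A Steady-State Criterion for Windup-Free Regulation of Stable Input-Constrained Discrete-Time Systems}
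\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one controller can drive every member of an uncertain family of stable plants to a steady-state specification, from all initial conditions, while keeping the input in a given convex body. Controllers are continuous, time-invariant, of any finite order, and windup-free in the sense that their state space is compact and convex. Assuming that the inputs which meet the specification form a convex set for each plant, we show that spurious equilibria are the only obstruction: a regulator exists if and only if a map from the steady-state data to a sphere is stably null-homotopic. Convergence is exact for compact families of linear plants. It is to any prescribed tolerance for uniformly stable nonlinear plants whose equilibrium maps form a compact, uniformly analytic family. Lyapunov stability is not asserted. The criterion is decidable for semialgebraic data, and it holds without any monotonicity for the variational inequality specification of projected integral control. For linear plants with box constraints and independently uncertain, possibly redundant actuators, all feasible constant disturbances can be robustly rejected if and only if every maximal minor of the DC gain has a fixed nonzero sign.
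\end{abstract}

\section{Introduction}

Integral action allows a stable plant to be regulated with very little model information. Take the linear time-invariant (LTI) system
\begin{equation}\label{lti}
x_{k+1}=Ax_k+Bu_k+B_ww,\qquad e_k=Cx_k+Du_k+D_ww,
\end{equation}
with $A$ Schur stable. Arbitrary constant disturbances can be removed from the error $e$ exactly when the DC gain has full row rank, and a slow integrator then suffices \cite{davison,morari}. This test is necessary and sufficient, and it uses only steady-state data. For nonlinear extensions of the sufficiency part, see \cite{sp20}.

Under a convex constraint $u_k\in\C$, Simpson-Porco \cite{sp21} relaxed error-zeroing to a variational inequality and proposed the projected integrator
\begin{equation}\label{dpi}
u_{k+1}=(1-\lambda)u_k+\lambda\Proj^P_\C(u_k-\alpha e_k).
\end{equation}
Here the projection uses the inner product induced by $P\succ0$, and we have absorbed a gain matrix into the plant. The loop is exponentially stable at low gain if the plant's equilibrium map is Lipschitz and strongly monotone in that inner product. Related projected designs rely on monotonicity, convexity or passivity \cite{lw,hdt,vlpw}. The anti-windup literature likewise gives sufficient conditions for particular architectures to retain the robustness of the unconstrained loop \cite{mlh}. When such conditions fail, they do not tell us whether some other controller would succeed.

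One necessary condition is evident: no closed-loop equilibrium may violate the specification. For a fixed controller this is far from sufficient, and global convergence of saturated linear systems is in fact undecidable \cite{bbkt}. The topological conditions of Brockett \cite{brockett} and Coron \cite{coron} for continuous stabilization are also only necessary in general. We show that for constrained regulation of stable plants, the equilibrium condition becomes sufficient once the controller may be redesigned.

\smallskip
\emph{Contributions:} We study continuous time-invariant controllers with compact convex state spaces, and specifications whose solution set is convex for each plant. Theorem \ref{main} characterizes the existence of a globally convergent regulator by a homotopy condition on steady-state data. It allows any convex body $\C$ and any numbers of inputs and outputs. It covers exact regulation of compact LTI families, and regulation to any tolerance of uniformly stable nonlinear families with a unique continuation property. In this setting, monotonicity is not needed to meet the specification of \cite{sp21} (Corollary \ref{vi}), and existence of a regulator is decidable for semialgebraic data (Corollary \ref{dec}). For box constraints and independently uncertain actuators we reduce the criterion to a sign test on minors (Theorem \ref{box}). An example shows that controllers whose only state is the input do not always suffice. We are not aware of an earlier necessary and sufficient condition of this generality.

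Several of our tools are classical. Stable homotopy appears in Coron's condition \cite{coron} and in Dold's index for parametrized fixed points \cite{dold}, and Proposition \ref{obs} is in their spirit. We use a standard parameter estimator \cite{gs}, excitation which vanishes at the target as in \cite{ks}, and a transversality argument of the kind used for generic observability \cite{aeyels}. The main new step is Lemma \ref{straight}. It turns an equilibrium equation into dynamics which converge when the plant model is correct, and which acquire no harmful rest points when it is wrong.

\smallskip
\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm of a matrix or the supremum norm of a function, and $\Proj$ for Euclidean projection. A convex body is a compact convex set with nonempty interior. For $E\subseteq\R^N\times\R^q$, we set $E_\eta=\{y\mid(y,\eta)\in E\}$.

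\section{Problem Formulation}

\subsection{Plant Model and Assumptions}

Let $\C\subset\R^m$ be a convex body, and let $\mathcal P$ be a nonempty family of plants
\[
x_{k+1}=f(x_k,u_k,w),\qquad e_k=h(x_k,u_k,w),
\]
with input $u_k\in\C$ and measured output $e_k\in\R^p$. The constant disturbance $w$ is regarded as part of the plant, so different values of $w$ give different members of $\mathcal P$. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item Each plant has an equilibrium state $\pi_x(u)$ for each $u\in\C$. The \emph{equilibrium maps} $\pi(u)=h(\pi_x(u),u,w)$ are continuous, and form a set $\K$ which is compact in the supremum norm.
\item For each $\delta>0$ there is $\delta'>0$ such that $\sup_k|u_{k+1}-u_k|\le\delta'$ implies $\limsup_k|e_k-\pi(u_k)|\le\delta$, for every plant and every initial state.
\item Two maps in the closed convex hull $\hat\K$ of $\K$ which agree on a nonempty open subset of $\C$ are equal.
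\end{enumerate}

Assumption (A2) expresses stability. It holds if $f,h,\pi_x$ are globally Lipschitz and $\pi_x(u)$ is globally exponentially stable, with constants uniform over $\C$ and $\mathcal P$. Indeed, for $\xi_k=x_k-\pi_x(u_k)$, comparison with the frozen-input trajectory gives $|\xi_{k+j}|\le\frac12|\xi_k|+c\delta'$ for some fixed $j$ and $c$. By Montel's theorem, (A3) holds if $\K$ is \emph{uniformly analytic}, meaning that its members extend holomorphically, with a common bound, to a common complex neighbourhood of $\C$. No finite parametrization or bound on the plant order is required.

A \emph{compact LTI family} is a set of plants \eqref{lti} of a common order $n$, with every $A$ Schur stable and with $(A,B,C,D,B_ww,D_ww)$ ranging over a compact set. Such a family satisfies (A1)--(A3).

\subsection{Specification and Windup-Free Controllers}

A specification is a nonempty closed set $\T\subseteq\C\times\R^p$ of acceptable input-output pairs. We write $d(u,e)=\dist((u,e),\T)$. Error-zeroing corresponds to $\T=\C\times\{0\}$. For $p=m$, the specification of \cite{sp21} is
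\begin{equation}\label{spec}
\T=\{(u,e)\mid e^\tr P(v-u)\ge0\ \text{ for all } v\in\C\}.
\end{equation}
Our last assumption is that
\begin{enumerate}[label=(A\arabic*),start=4]
\item the solution set $S_\pi=\{u\in\C\mid(u,\pi(u))\in\T\}$ is convex for each $\pi\in\K$.
\end{enumerate}
This holds whenever solutions are unique, and it is automatic for error-zeroing with LTI plants.

A \emph{windup-free controller} is a system
\begin{equation}\label{ctrl}
z_{k+1}=\Phi(z_k,e_k),\qquad u_k=\Psi(z_k),
\end{equation}
where $Z$ is a nonempty compact convex subset of a Euclidean space and $\Phi:Z\times\R^p\to Z$ and $\Psi:Z\to\C$ are continuous. This class contains \eqref{dpi}, as well as nonlinear and adaptive schemes of any order whose states are projected onto compact convex sets. It excludes external clocks and discontinuous switching.

We call $\mathcal P$ \emph{exactly regulable} if some controller \eqref{ctrl} achieves $d(u_k,e_k)\to0$ for every plant and all initial states of plant and controller. We call it \emph{practically regulable} if, for each $\eps>0$, some controller \eqref{ctrl} achieves $\limsup_kd(u_k,e_k)\le\eps$ in the same sense.

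\subsection{The Steady-State Obstruction}

The possible steady states form the compact set $\mathcal S=\{(u,\pi(u))\mid u\in\C,\ \pi\in\K\}$. The unacceptable ones are described by
\[
\G_0=\mathcal S\setminus\T,\qquad \G_\eps=\{(u,e)\in\mathcal S\mid d(u,e)\ge\eps\}\quad(\eps>0).
\]
A \emph{rest pair} of \eqref{ctrl} is a pair $(\Psi(z),e)$ with $\Phi(z,e)=z$. A rest pair in $\G_0$ gives a spurious closed-loop equilibrium for some plant.

Fix $\eps\ge0$. For $r\ge0$ let $Q_r=\C\times[-1,1]^r$, with points $y=(u,\zeta)$, and let
\[
X_r=\{(y,e)\in Q_r\times\R^p\mid(u,e)\in\G_\eps\},\qquad X_r^\partial=\{(y,e)\in X_r\mid y\in\partial Q_r\}.
\]
Collapsing $\partial Q_r$ to a point turns $Q_r$ into a sphere, and gives a map
\[
\chi_r:X_r\to Q_r/\partial Q_r\cong S^{m+r},\qquad \chi_r(y,e)=y.
\]
Thus $\chi_0$ records the input of an unacceptable steady state, with all saturated inputs identified, and $\chi_r$ is its $r$-fold suspension. We call $\G_\eps$ \emph{stably inessential} if some $\chi_r$ is homotopic, relative to $X_r^\partial$, to the constant map at the collapsed point.

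We will repeatedly use Borsuk's theorem \cite[Ch.~VI]{hw}: if two maps from a closed subset of a separable metric space into a sphere are homotopic, and one extends continuously to the whole space, then so does the other.

\begin{proposition}[\bf Avoiding Spurious Equilibria]\label{obs}
Under (A1), for each $\eps\ge0$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some windup-free controller has no rest pair in $\G_\eps$;
\item for some $r$, there is a continuous $T:Q_r\times\R^p\to Q_r$ with $T(y,e)\ne y$ on $X_r$;
\item for some $r$, there is a continuous $\varphi:X_r\to\partial Q_r$ with $\varphi(y,e)=y$ on $X_r^\partial$;
\item $\G_\eps$ is stably inessential.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Leftrightarrow$(ii). Scale $Z$ into $[-1,1]^r$ and set $T((u,\zeta),e)=(\Psi(z),\Phi(z,e))$ with $z=\Proj_Z\zeta$. Conversely, $T$ is itself a controller with state space $Q_r$.

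(ii)$\Rightarrow$(iii). Fix an interior point $y^\circ$ of $Q_r$. On $X_r$ put $T'=T+t(y^\circ-T)$, where $t=|T-y|/(2\diam Q_r)$. Then $T'$ is an interior point different from $y$. Let $\varphi$ be the point at which the ray from $T'$ through $y$ meets $\partial Q_r$.

(iii)$\Rightarrow$(ii). Let $\iota:\partial Q_r\to\partial Q_r$ exchange the endpoints of each chord through $y^\circ$. Then $\iota(\varphi(y,e))\ne y$ on $X_r$. Since $X_r$ is relatively closed in $\{d>0\}$, Tietze's theorem extends $\iota\circ\varphi$ to a $Q_r$-valued map $T_0$ on that set. Take $T=y+\min\{1,d\}(T_0-y)$, with $T=y$ where $d=0$.

(iii)$\Rightarrow$(iv). Use the straight-line homotopy from $y$ to $\varphi(y,e)$.

(iv)$\Rightarrow$(iii). Let $\kappa:\partial Q_{r+1}\to Q_r/\partial Q_r$ collapse everything outside the interior of the face $Q_r\times\{-1\}$. This is a homotopy equivalence. A null-homotopy of $\chi_r$, parametrized by $[-1,1]$, extends the map $(y,e)\mapsto\kappa(y)$ from $X_{r+1}^\partial$ to $X_{r+1}$. Composing with a homotopy inverse of $\kappa$ and applying Borsuk's theorem gives (iii) with $r+1$ in place of $r$.
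\end{proof}

\section{Existence of Windup-Free Regulators}

\subsection{Main Result and Consequences}

\begin{theorem}[\bf Equilibria Are the Only Obstruction]\label{main}
Let $\C$ be a convex body, and let $\mathcal P$ and $\T$ satisfy (A1)--(A4).
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal P$ is a compact LTI family, then it is exactly regulable if and only if $\G_0$ is stably inessential.
\item In general, $\mathcal P$ is practically regulable if and only if $\G_\eps$ is stably inessential for every $\eps>0$.
\end{enumerate}
\end{theorem}

As in Davison's test, solvability depends only on steady-state data. To establish it, one need only exhibit a controller with the right equilibria, however badly that controller behaves dynamically. The theorem then supplies another controller which converges globally. This is an existence statement: the new controller may have high order, and we claim neither a convergence rate nor Lyapunov stability.

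\begin{corollary}[\bf Regulation without Monotonicity]\label{vi}
Let $p=m$, let $\T$ be given by \eqref{spec}, and assume (A1)--(A3). If the variational inequality has a unique solution, or a convex solution set, for each plant, then $\mathcal P$ is practically regulable. If in addition $\mathcal P$ is a compact LTI family, it is exactly regulable.
\end{corollary}

\begin{proof}
Every rest pair of \eqref{dpi} lies in $\T$. Apply Proposition \ref{obs} and Theorem \ref{main}.
\end{proof}

\begin{corollary}[\bf Decidability]\label{dec}
Assume (A1)--(A4), and let $\C$, $\T$ and $\mathcal S$ be semialgebraic sets given with rational coefficients. Then an algorithm decides from these sets whether $\mathcal P$ is practically regulable. For a compact LTI family with such data, practical and exact regulability are equivalent.
\end{corollary}

\begin{proof}
Take $\eps=0$ in the definition of $X_r$, and fix a rational interior point $y^\circ$ of $Q_r$. One can compute a triangulation of $\mathcal S\times[-1,1]^r$ compatible with the conditions $(u,e)\in\T$ and $y\in\partial Q_r$, and with the signs of the coordinates of $y-y^\circ$ \cite[Ch.~5]{bpr}. After barycentric subdivision, $(X_r,X_r^\partial)$ deformation retracts, as a pair, onto the finite simplicial pair $(Y_r,Y_r^\partial)$ formed by the simplices on which $d>0$.

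The compact set $Y_0$ lies in some $\G_\eps$ with $\eps>0$, and null-homotopies restrict to subsets. Hence $\G_0$ is stably inessential if and only if every $\G_\eps$, $\eps>0$, is. This proves the last claim, and it remains to test $\G_0$.

By Freudenthal's theorem, suspension is bijective on pointed homotopy classes of maps from a finite complex of dimension at most $2j-2$ to $S^j$ \cite[Ch.~8]{spanier}. Since $\dim Y_r\le m+p+r$, if some $\chi_r$ is null-homotopic then so is $\chi_{p+1}$. By the proof of Proposition \ref{obs}, it therefore suffices to test its condition (iii) with $r=p+2$.

Send each vertex of $Y_r^\partial$ to the signed coordinate vector of the first nonzero entry of $y-y^\circ$; a similar device is used in \cite{fk}. On each simplex, $y-y^\circ$ stays in one closed orthant. We thus obtain a simplicial map to the boundary of the cross-polytope, linearly homotopic to $y-y^\circ$ in $\R^{m+r}\setminus\{0\}$. By Borsuk's theorem, (iii) holds exactly when this map extends to $Y_r$. Extendability of a simplicial map into $S^j$, $j\ge2$, over a finite complex of dimension at most $2j-1$ is decidable \cite{ckmvw}. Here $j=m+p+1$ and $\dim Y_r\le m+2p+2\le2j-1$.
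\end{proof}

\subsection{Components of the Regulator}

The regulator consists of a parameter estimator and an internal system driven by the estimated model. The first lemma constructs the internal system. In it, $\eta$ is the model, $\Lambda$ is the set of correct models, and $E$ is the set on which resting is allowed.

\begin{lemma}[\bf Straightening]\label{straight}
Let $Q\subset\R^N$ be a convex body, and let $\hat T:Q\times\R^q\to Q$ be continuous. Let $E\subseteq Q\times\R^q$ be closed and contain all $(y,\eta)$ with $\hat T(y,\eta)=y$. Let $\Lambda\subseteq\R^q$ be closed, with $E_\eta$ convex for $\eta\in\Lambda$. Set $\Omega=(\R^N\times\R^q)\setminus E$ and fix an integer $L\ge1$.

Then there are a closed ball $\B\supseteq Q$ and a continuous $W:\R^N\times\R^q\to\R^N$ with $|W|\le1$, zero on $E$, and smooth and nonzero on $\Omega$, such that for every $\lambda\in(0,1]$ the map $F_\lambda(y,\eta)=(y+\lambda W(y,\eta),\eta)$ has the following properties:
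\begin{enumerate}[label=(\alph*)]
\item $\B\times\R^q$ and $\Omega$ are forward invariant;
\item the first $L$ points of every orbit in $\Omega$ are distinct;
\item every bi-infinite orbit in $\B\times\Lambda$ lies in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $E_\eta$ is compact, and is nonempty by Brouwer's theorem. Choose $R\ge1$ with $Q\subset\{|y|<R\}$, and a continuous $\beta:\R^N\to[0,1]$ equal to $1$ for $|y|\le R$ and to $0$ for $|y|\ge2R$. Every zero of
\[
g(y,\eta)=\beta(y)\,\hat T(\Proj_Qy,\eta)-y
\]
has $|y|<R$, and hence is a fixed point of $\hat T$. So $g\ne0$ on $\Omega$. The sets $\Omega_\Lambda=\Omega\cap(\R^N\times\Lambda)$ and $\Omega_\infty=\{|y|\ge2R\}$ are closed in $\Omega$.

\emph{Direction.} Call $v$ admissible at $(y,\eta)\in\Omega_\Lambda$ if $v^\tr(y'-y)>0$ for all $y'\in E_\eta$. The admissible vectors form a convex cone, which is nonempty because $E_\eta$ is convex, and which contains $-y$ when $|y|\ge R$. Admissibility is an open condition on $(y,\eta,v)$, since $E$ is closed with uniformly bounded fibres. A partition of unity therefore gives a continuous unit field $v$ on $\Omega_\Lambda\cup\Omega_\infty$ which is admissible on $\Omega_\Lambda$ and equals $-y/|y|$ on $\Omega_\infty$.

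The backward ray $\{y-tv\mid t\ge0\}$ misses $E_\eta$, and $g(y-tv,\eta)=tv-y$ once $t\ge|y|+2R$. Hence
\[
\frac{g(y-tv,\eta)}{|g(y-tv,\eta)|},\qquad t\in[0,\infty],
\]
is a homotopy from $g/|g|$ to $v$ of maps $\Omega_\Lambda\cup\Omega_\infty\to S^{N-1}$. The first map extends to $\Omega$, so by Borsuk's theorem $v$ does as well. Whitney approximation now gives a smooth unit field $V$ on $\Omega$ which is admissible on $\Omega_\Lambda$ and satisfies $V^\tr y<-1$ on $\Omega_\infty$.

\emph{Step size.} For $\omega\in\Omega$, let $\ell(\omega)$ be the supremum of the radii in $(0,1]$ for which the open ball about $\omega$ lies in $\Omega$ and any two values of $V$ on it have positive inner product. Then $\ell$ is positive, $1$-Lipschitz, and at most $\dist(\cdot,E)$. By a partition of unity, choose a smooth $\tau$ on $\Omega$ with
\[
0<\tau\le\frac{\ell}{2L}\ \text{ on }\Omega,\qquad \tau<2\min_{y'\in E_\eta}V^\tr(y'-y)\ \text{ on }\Omega_\Lambda .
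\]
This is possible because the minimum is positive and lower semicontinuous. Set $W=\tau V$ on $\Omega$ and $W=0$ on $E$, and let $\B=\{|y|\le3R\}$. The bound on $\tau$ makes $W$ continuous and $\Omega$ invariant. Steps have length at most $1$, and they decrease $|y|$ on $\Omega_\infty$. This proves (a).

Inside the ball of radius $\ell(\omega)$ about $\omega$, steps are shorter than $\ell(\omega)/L$. The first $L$ points of the orbit of $\omega$ therefore stay in this ball, and $V(\omega)^\tr y$ strictly increases along them. This proves (b).

For $\eta\in\Lambda$, the second bound on $\tau$ makes $\dist(y,E_\eta)$ strictly decrease whenever it is positive. Along a bi-infinite orbit in $\B$, this distance tends to its supremum as $k\to-\infty$. At a backward limit point it is unchanged by $F_\lambda$, so the supremum is zero. This proves (c).
\end{proof}

The second component is the projection algorithm with dead zone \cite{gs}.

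\begin{lemma}[\bf Estimator]\label{est}
Let $\Theta$ be compact and convex, let $\theta\in\Theta$, $\delta_0\ge0$ and $\alpha>0$, and let $\Xi_k$ be matrices with $\alpha\|\Xi_k\|^2\le1$. Suppose that $|\Xi_k\theta-e_k|\le\delta_0$ for all large $k$. Consider
\begin{equation}\label{upd}
\vartheta_{k+1}=\Proj_\Theta(\vartheta_k-\alpha\Xi_k^\tr s_k),
\end{equation}
where $s_k$ is the residual $\Xi_k\vartheta_k-e_k$ minus its projection onto the ball $\{|e|\le\delta_0\}$. Then $\vartheta_{k+1}-\vartheta_k\to0$ and $\limsup_k|\Xi_k\vartheta_k-e_k|\le\delta_0$.
\end{lemma}

\begin{proof}
For large $k$, the projection inequality gives $s_k^\tr\Xi_k(\vartheta_k-\theta)\ge|s_k|^2$. Thus $|\vartheta_{k+1}-\theta|^2\le|\vartheta_k-\theta|^2-\alpha|s_k|^2$, and so $s_k\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

A rest pair $(u,e)\in\mathcal S$ gives a constant closed-loop trajectory for some plant. An exact regulator thus has no rest pair in $\G_0$, and a regulator with tolerance $\eps/2$ has none in $\G_\eps$. Necessity follows from Proposition \ref{obs}.

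We prove sufficiency in six steps, three for each statement. In both cases we take $T$ and $Q=Q_r\subset\R^N$ from Proposition \ref{obs}(ii), and write $\nu(y)$ for the projection onto $\C$ of the first $m$ coordinates of $y\in\R^N$. A \emph{limit trajectory} of a bounded sequence $(y_k,\vartheta_k,u_k,e_k)$ is a pointwise limit, indexed by $\mathbb Z$, of its shifts by times tending to infinity. By a diagonal argument, every accumulation point of $(u_k,e_k)$ is the value at time $0$ of a limit trajectory.

\step{1}{LTI Model and Internal System}
Let $\mathcal P$ be a compact LTI family, and let $T$ have no fixed point over $\G_0$. By the Cayley--Hamilton theorem, for $k\ge n$ each plant satisfies
\begin{equation}\label{arx}
a(\sigma)e_k=H(\sigma)u_k+b .
\end{equation}
Here $\sigma$ is the backward shift, $a(\sigma)=\det(I-\sigma A)$, $H$ is a matrix polynomial of degree at most $n$, and $b\in\R^p$. Since $a(0)=1$, we may write \eqref{arx} as $e_k=\Xi_k\theta$, where $\theta$ lists the remaining coefficients of $(a,H,b)$ and depends continuously on the plant data.

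Let $\Theta$ be the convex hull of these vectors $\theta$. It is compact. Schur stability gives $a(1)>0$ for every plant, and hence throughout $\Theta$. Each $\vartheta=(\hat a,\hat H,\hat b)\in\Theta$ therefore defines an affine map
\[
\pi_\vartheta(u)=(\hat H(1)u+\hat b)/\hat a(1),
\]
and $\pi_\theta=\pi$ for the true parameter.

Identify the affine maps $\eta:\R^m\to\R^p$ with $\R^q$. Put $\hat T(y,\eta)=T(y,\eta(\nu(y)))$, $\Lambda=\K$, and
\[
E=\{(y,\eta)\in Q\times\R^q\mid\hat T(y,\eta)=y\ \text{ or }\ (\nu(y),\eta(\nu(y)))\in\T\}.
\]
By the choice of $T$, writing $\nu=\nu(y)$,
\begin{equation}\label{key1}
(y,\eta)\in E,\quad\pi\in\K,\quad\eta(\nu)=\pi(\nu)\quad\Longrightarrow\quad(\nu,\pi(\nu))\in\T .
\end{equation}
In particular, $E_\pi=S_\pi\times[-1,1]^r$ is convex for $\pi\in\K$. Apply Lemma \ref{straight} with
\[
n_0=m(2n+1),\qquad J=n_0+N+q+1,\qquad L=J(2n+1),
\]
and write $F=F_1$.

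\step{2}{Excitation which Vanishes on $E$}
Split a sequence of $L$ inputs into $J$ consecutive blocks, each a point of $\R^{n_0}$. Let $\Sigma\subset\R^{mL}$ be the set of sequences whose blocks lie in a common affine hyperplane. It is semialgebraic of dimension at most $n_0+J(n_0-1)$. Hence it is a finite union of smooth submanifolds $\Sigma_i$, each of codimension at least $J-n_0>\dim\Omega$.

Let $\Omega^{(L)}$ be the manifold of $L$-tuples of distinct points of $\Omega$. The multijet transversality theorem \cite[Thm.~II.4.13]{gg} states that for a residual set of smooth $U:\Omega\to\R^m$ in the Whitney topology, the map $(\omega_j)\mapsto((\omega_j),(U(\omega_j)))$ is transverse to a given submanifold of $\Omega^{(L)}\times\R^{mL}$. Residual sets are dense in this topology. By Lemma \ref{straight}(b), the sets
\[
\{(\omega,F\omega,\dots,F^{L-1}\omega)\mid\omega\in\Omega\}\times\Sigma_i
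\]
are such submanifolds. Their codimension exceeds $L\dim\Omega$, so transversality means that they are missed.

The smooth maps $U:\Omega\to\operatorname{int}\C$ with $|U-\nu|<\dist(\cdot,E)$ form a Whitney-open set. It is nonempty, as one sees by moving $\nu$ slightly towards an interior point and smoothing. We can therefore choose such a $U$ with
\begin{equation}\label{rich}
(U(\omega),U(F\omega),\dots,U(F^{L-1}\omega))\notin\Sigma\qquad\text{for every }\omega\in\Omega .
\end{equation}
Setting $U=\nu$ on $E$ extends $U$ continuously.

\step{3}{Exact Convergence}
The controller stores $y\in\B$, $\vartheta\in\Theta$, the last $n$ inputs, and the projections of the last $n$ outputs onto a ball. The radius of this ball is chosen larger than a uniform bound on $\limsup_k|e_k|$, which exists by compactness and stability. The controller forms $\Xi_k$ from the current input and the stored values, runs \eqref{upd} with $\delta_0=0$ and $\alpha$ small, and sets
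\[
y_{k+1}=y_k+W(y_k,\pi_{\vartheta_k}),\qquad u_k=U(y_k,\pi_{\vartheta_k}).
\]
It is windup-free. The stored values are eventually exact, so Lemma \ref{est} applies.

On any limit trajectory, $\vartheta=(\hat a,\hat H,\hat b)$ is constant, and both \eqref{arx} and $\hat a(\sigma)e_k=\hat H(\sigma)u_k+\hat b$ hold for all $k\in\mathbb Z$. Eliminating $e$ gives
\begin{equation}\label{elim}
(\hat aH-a\hat H)(\sigma)u_k+\hat a(1)b-a(1)\hat b=0 .
\end{equation}
Suppose that $(y_j,\pi_\vartheta)\in\Omega$ for some $j$. Each row of \eqref{elim} is an affine relation among $2n+1$ consecutive inputs, so by \eqref{rich} all of its coefficients vanish. Evaluating the polynomials at $1$ gives $\pi_\vartheta=\pi\in\Lambda$. This contradicts Lemma \ref{straight}(c).

The limit orbit therefore lies in $E$, so $y_k$ is constant and $u_k\equiv\nu$. The only bounded bi-infinite solution of the stable recursion \eqref{arx} is then $e_k\equiv\pi(\nu)$, and the model equation gives $\pi_\vartheta(\nu)=\pi(\nu)$. By \eqref{key1}, $(u_0,e_0)\in\T$. This proves (i).

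\step{4}{Nonlinear Model and Internal System}
Fix $\eps>0$. The set $\hat\K$ is compact, being the closed convex hull of a compact set in a Banach space, and hence is equicontinuous. We choose four constants in order.

First, there is $\eps_1\in(0,\eps)$ such that for all $\pi\in\K$,
\begin{equation}\label{c1}
u\in\conv\{u'\in\C\mid d(u',\pi(u'))\le\eps_1\}\quad\Longrightarrow\quad d(u,\pi(u))<\eps .
\end{equation}
Otherwise, letting $\eps_1\to0$ and using Carath\'eodory's theorem and compactness, we would find a point of $\conv S_\pi\setminus S_\pi$ for some $\pi\in\K$, contrary to (A4).

Second, let $T$ have no fixed point over $\G_{\eps_1}$. As $\G_{\eps_1}$ is compact, there is $\delta_1\in(0,\eps)$ such that, with $\nu=\nu(y)$,
\begin{equation}\label{c2}
T(y,e)=y,\quad\pi\in\K,\quad|e-\pi(\nu)|\le\delta_1\quad\Longrightarrow\quad d(\nu,\pi(\nu))<\eps_1 .
\end{equation}

Third, choose $\rho\in(0,1)$ so that $\rho\diam\C\le\eps$, and so that maps in $\hat\K$ vary by at most $\delta_1/4$ over distances up to $\rho\diam\C$.

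Fourth, by (A3) and compactness of $\hat\K\times\hat\K\times\C$, there is $\delta\in(0,\delta_1/6]$ such that for all $\pi,\pi'\in\hat\K$ and $u\in\C$,
\begin{equation}\label{c3}
|\pi-\pi'|\le4\delta\ \text{ on }\ (1-\rho)u+\rho\,\C\quad\Longrightarrow\quad\|\pi-\pi'\|\le\delta_1 .
\end{equation}

Let $\pi_1,\dots,\pi_q\in\K$ be a $\delta$-net of $\K$. Put $\pi_\vartheta=\sum_j\vartheta_j\pi_j$ for $\vartheta\in\R^q$, and let $\Theta$ be the unit simplex. Define
\[
\hat T(y,\vartheta)=T(y,\pi_\vartheta(\nu(y))),\qquad\Lambda=\{\vartheta\in\Theta\mid\dist(\pi_\vartheta,\K)\le\delta_1\}.
\]
Let $E$ be the fixed point set of $\hat T$, with each fibre over $\Lambda$ replaced by its convex hull. It is closed by Carath\'eodory's theorem. Apply Lemma \ref{straight} with $L=1$.

Let $\mathcal O$ be the set of $(y,\vartheta)$ such that, with $\nu=\nu(y)$,
\begin{equation}\label{key2}
\pi\in\K,\quad|\pi_\vartheta(\nu)-\pi(\nu)|\le\delta_1\quad\Longrightarrow\quad d(\nu,\pi(\nu))<3\eps .
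\end{equation}
It is open because $\K$ is compact. We claim that $E\subseteq\mathcal O$. For fixed points of $\hat T$ this follows from \eqref{c2}. For $\vartheta\in\Lambda$, pick $\pi'\in\K$ with $\|\pi_\vartheta-\pi'\|\le\delta_1$. Then \eqref{c2} and \eqref{c1} give $d(\nu,\pi'(\nu))<\eps$ on $E_\vartheta$. Any $\pi$ as in \eqref{key2} has $|\pi(\nu)-\pi'(\nu)|\le2\delta_1$, and the claim follows. Consequently $\Omega_0=(\B\times\Theta)\setminus\mathcal O$ is a compact subset of $\Omega$.

\step{5}{Slow Excitation}
Define the continuous function
\[
\phi(y)=\sum_{l\ge1}4^{-l}\sin\bigl(2^{l^2}y^{[l]}\bigr),
\]
where $y^{[l]}$ is the coordinate of $y$ whose index is congruent to $l$ modulo $N$. This function is nonconstant on every $C^1$ arc with nonzero velocity. Indeed, suppose coordinate $i$ has nonzero derivative at some point, and take a large $l\equiv i$. On a time interval of length $O(2^{-l^2})$, the $l$-th term attains both values $\pm4^{-l}$. On that interval the earlier terms change by $o(4^{-l})$ in total, and the later ones by at most $\frac23\,4^{-l}$.

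Choose $t_0>0$ so that solutions of $\dot y=W(y,\vartheta)$, $\dot\vartheta=0$ starting in $\Omega_0$ remain in $\Omega$ on $[0,t_0]$, and so that maps in $\hat\K$ vary by at most $\delta/2$ over distances up to $2t_0$. The oscillation of $\phi$ along such an arc is positive and depends continuously on the initial point. It is therefore at least some $c>0$. Let $\gamma:\R\to\C$ be a continuous $c$-periodic surjection (a closed Peano curve), and set
\[
U(y)=(1-\rho)\nu(y)+\rho\,\gamma(\phi(y))\in\C .
\]
Along each of these arcs, $\gamma\circ\phi$ covers $\C$. Orbits of $F_\lambda$ are Euler approximations of the arcs, and converge to them uniformly over $\Omega_0$ as $\lambda\to0$. For $0\le k\le t_0/\lambda$ we also have $|y_k-y_0|\le t_0$. Hence, for all small $\lambda$:
\begin{enumerate}[label=(E)]
\item along any orbit of $F_\lambda$ starting at $(y_0,\vartheta)\in\Omega_0$, the inputs $U(y_k)$ come within $2t_0$ of every point of $(1-\rho)\nu(y_0)+\rho\,\C$.
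\end{enumerate}

\step{6}{Convergence to the Tolerance}
The controller has state space $\B\times\Theta$. It runs \eqref{upd} with $\Xi_k=[\pi_1(u_k)\ \cdots\ \pi_q(u_k)]$, $\delta_0=2\delta$ and $\alpha$ small, and sets
\[
y_{k+1}=y_k+\lambda W(y_k,\vartheta_k),\qquad u_k=U(y_k).
\]
We have $|y_{k+1}-y_k|\le\lambda$, and $U$ is uniformly continuous on $\B$. By (A2), we can fix $\lambda$ so small that (E) holds and, for every plant and initial state, $|e_k-\pi(u_k)|\le\delta$ for all large $k$. Lemma \ref{est} then applies, with $\theta$ a vertex of $\Theta$ for which $\|\pi_\theta-\pi\|\le\delta$.

On any limit trajectory, $\vartheta$ is constant and
\begin{equation}\label{fit}
|e_k-\pi(u_k)|\le\delta,\qquad|\pi_\vartheta(u_k)-\pi(u_k)|\le3\delta\qquad(k\in\mathbb Z).
\end{equation}
Write $\nu=\nu(y_0)$. If $(y_0,\vartheta)\in\Omega_0$, then (E) and \eqref{fit} give $|\pi_\vartheta-\pi|\le4\delta$ on $(1-\rho)\nu+\rho\,\C$. By \eqref{c3}, $\vartheta\in\Lambda$, which contradicts Lemma \ref{straight}(c).

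So $(y_0,\vartheta)\in\mathcal O$. Since $|u_0-\nu|\le\rho\diam\C$, we have $|\pi_\vartheta(\nu)-\pi(\nu)|\le3\delta+\delta_1/2\le\delta_1$. Then \eqref{key2} yields
\[
d(u_0,e_0)\le d(\nu,\pi(\nu))+|u_0-\nu|+|e_0-\pi(\nu)|\le3\eps+\eps+(\delta+\delta_1/4)\le5\eps .
\]
As $\eps$ was arbitrary, this proves (ii). \hfill$\square$

\section{Examples}

\subsection{Redundant Actuators with Box Constraints}

Let $m\ge p$, $\C=[-1,1]^m$ and $\T=\C\times\{0\}$. Suppose the actuators are independently uncertain: the $j$-th column of the DC gain may be any element of a nonempty compact set $\M_j\subset\R^p$. Interval matrices are a special case. Write $\M=\M_1\times\dots\times\M_m$, and let $\M^\delta$ be the product of the closed $\delta$-neighbourhoods of the $\M_j$. The equilibrium maps arising from all feasible constant disturbances are
\[
\K^\delta=\{u\mapsto M(u-u^\star)\mid M\in\M^\delta,\ u^\star\in\C\}.
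\]

\begin{theorem}[\bf Sign Test for Box Constraints]\label{box}
In this setting, consider the condition that every $p\times p$ minor is nonzero and of constant sign on $\M$.
\begin{enumerate}[label=(\roman*)]
\item If the condition holds, there is $\delta>0$ such that every compact LTI family with $\K\subseteq\K^\delta$ is exactly regulable, and every family satisfying (A1)--(A2) with $\K\subseteq\K^\delta$ is practically regulable.
\item If it fails, then for every $\delta>0$, no family with $\K\supseteq\K^\delta$ is practically regulable.
\end{enumerate}
\end{theorem}

For $m=p$ this is the familiar determinant condition for robust integral control \cite{morari}. In that case the argument for (i) is close to the P-matrix property of regular interval matrices \cite{rohn}. For $m>p$ the condition is much stronger than full row rank. With two outputs, for instance, two nearly parallel actuators of uncertain relative orientation already prevent regulation over the whole feasible range.

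\begin{proof}
(i) Minors are multilinear in the columns, so for small $\delta$ the sign condition holds on $\conv\M^\delta$. Assumptions (A3) and (A4) hold because the equilibrium maps are affine. By Proposition \ref{obs} and Theorem \ref{main}, it suffices to find a controller with no rest pair in $\G_0$.

Fix $\bar M\in\M$, with columns $\bar m_j$. A \emph{circuit} of $\bar M$ is a kernel vector $c$ with exactly $p+1$ nonzero entries and $\sum_j|c_j|=1$. There are finitely many, and for each of them $z\mapsto\sum_j|c_j\bar m_j^\tr z|$ is a norm on $\R^p$. Choose $R>0$ so that all these norms exceed $2$ when $|z|>R$. On a ball $Z\subset\R^p$ centred at the origin, define
\begin{gather*}
\Psi(z)=\Proj_\C(\bar M^\tr z),\qquad s(z)=\bar M^\tr z-\Psi(z),\\
\Phi(z,e)=\Proj_Z\bigl(z-e-\max\{|z|-R,0\}\,\bar Ms(z)\bigr).
\end{gather*}
We have $z^\tr\bar Ms\ge|s|^2$, which grows quadratically in $|z|$, while $e$ is bounded on $\G_0$. If $Z$ is large, no rest pair in $\G_0$ therefore arises from $z\in\partial Z$.

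A rest pair in $\G_0$ would thus satisfy
\[
0\ne e=Mv=-t\bar Ms,\qquad v=u-u^\star,\qquad t=|z|-R>0,
\]
with $M\in\M^\delta$ and $u^\star\in\C$. If $|\bar m_j^\tr z|\ge1$, then $v_j$ and $s_j$ are each zero or of the sign of $\bar m_j^\tr z$. Otherwise $s_j=0$. Hence $\xi=v+ts$ is nonzero, and $\tilde M\xi=0$ for a matrix $\tilde M\in\conv\M^\delta$ whose columns lie between those of $M$ and $\bar M$. For $m=p$ this is already a contradiction.

For $m>p$, take a nonzero kernel vector of $\tilde M$ of minimal support among those whose nonzero entries have the signs of the corresponding entries of $\xi$. Its support has size $p+1$. Indeed, any $p$ columns are independent, and on a larger support one could cancel an entry using a second kernel vector without reversing any sign. By Cramer's rule and the sign condition, $\bar M$ has a circuit $c$ with the same sign pattern. In the identity $\sum_jc_j\bar m_j^\tr z=0$, a term can be negative only if $|\bar m_j^\tr z|<1$. So $\sum_j|c_j\bar m_j^\tr z|\le2$, contradicting $|z|>R$.

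(ii) A singular square matrix is a limit of matrices with either sign of determinant, so some minor takes both signs on the interior of $\M^\delta$. Choose two such matrices whose $2m$ columns are in general position, and exchange columns one at a time. This gives $M,M'\in\M^\delta$ with no zero maximal minor, which differ only in one column $j$, and whose minors on some index set $I\cup\{j\}$, $|I|=p-1$, have opposite signs.

Choose $\xi$ orthogonal to the columns $m_i$, $i\in I$, with $\xi^\tr m_j>0>\xi^\tr m'_j$. Set $u^0_i=\operatorname{sign}(\xi^\tr m_i)$, which vanishes exactly for $i\in I$. On $\C$ we have $\xi^\tr M(u-u^0)\le0$, and $M(u-u^0)=0$ only at $u=u^0$. Therefore, for $t>0$, the continuous map
\[
\tilde\pi(u)=M(u-u^0)-\max\{t-|u-u^0|,0\}\,\xi
\]
has no zero in $\C$.

For small $t$ its graph lies in $\mathcal S$. This is clear where $|u-u^0|\ge t$. Elsewhere, solve $M'v=\tilde\pi(u)$ with $v$ supported on $I\cup\{j\}$. Then $v=O(t)$ and $v_j=\xi^\tr\tilde\pi(u)/\xi^\tr m_j'>0$. Since $u_j$ is near $1$ and $u_i$ is near $0$ for $i\in I$, the point $u^\star=u-v$ lies in $\C$.

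The graph of $\tilde\pi$ is compact, so it lies in some $\G_\eps$ with $\eps>0$. For any controller \eqref{ctrl}, Brouwer's theorem applied to $z\mapsto\Phi(z,\tilde\pi(\Psi(z)))$ gives a rest pair on this graph.
\end{proof}

\subsection{A Parity Obstruction}

Our second example shows that stable homotopy is intrinsic to the problem, even for static linear plants. Let $\C\subset\R^3$ be the ball of radius $2$ about the origin. Let $g_1:S^3\to S^2$ be smooth and let $g_2:S^3\to S^2$ be constant. Consider the plants
\[
e=(su,\,w),\qquad s\in\{1,2\},\quad w\in S^3 .
\]
The disturbance is measured, and any nonzero input reveals the gain $s$. We require $u\to g_s(w)$, so $\T$ consists of the points $(g_s(w),sg_s(w),w)$ and each $S_\pi$ is a single point.

\begin{proposition}[\bf Auxiliary States Can Be Necessary]
This family is exactly regulable if and only if the Hopf invariant of $g_1$ is even. If the Hopf invariant is nonzero, no continuous controller $u_{k+1}=T(u_k,e_k)$ on $\C$ regulates it exactly.
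\end{proposition}

\begin{proof}
The set $\G_0$ consists of two sheets, one for each $s$, glued along $u=0$. In polar coordinates about $g_s(w)$, sheet $s$ is $S^3\times\partial\C\times(0,1]$. The segments from $0$ to $-2g_s(w)$ form the product of a closed submanifold of $S^3\times\partial\C$ with $[\frac13,1]$. Hence $\G_0$ strongly deformation retracts onto the union of its saturated part and the cylinder $Y\cong S^3\times[-1,1]$ formed by these segments.

The input maps the two ends of $Y$ to $\partial\C$ by $-2g_1$ and by a constant. With its ends collapsed to one point, $Y$ is homotopy equivalent to $S^4\vee S^1$. The map $\chi_0$ is the suspension of $-g_1$ on $S^4$, and is null-homotopic on $S^1$. The maps $g_1$ and $-g_1$ have the same Hopf invariant, and stabilization $\pi_3(S^2)=\mathbb Z\to\pi_1^{\rm s}=\mathbb Z/2$ is reduction of this invariant modulo $2$. The first claim now follows from Theorem \ref{main}(i).

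A regulator $u_{k+1}=T(u_k,e_k)$ would give Proposition \ref{obs}(iii) with $r=0$. The restriction of $\varphi$ to $Y$ would then be a null-homotopy of $-2g_1$ in $\partial\C$, forcing the Hopf invariant to vanish.
\end{proof}

\section{Conclusions}

For stable plants whose specification has convex solution sets, we have reduced the existence of a continuous, time-invariant, windup-free regulator to a topological test on steady-state data. The reduction gives exact convergence for compact LTI families, and convergence to any tolerance for nonlinear families under (A1)--(A3). The test is decidable for semialgebraic data. It becomes a sign condition on minors for box constraints with independently uncertain DC gain columns. We leave open whether (A3) or (A4) can be removed, when exact convergence is possible for nonlinear plants, and what further conditions are needed for Lyapunov stability. Finding low-order regulators under the hypothesis of Theorem \ref{box} is a natural next step.

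\end{document}
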